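# SHARP HIGH-CONFIDENCE LEARNING RATES FOR REGULARIZED REGRESSION WITH ROBUST LOSSES AND BOUNDED OUTPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies regularized regression in a reproducing kernel Hilbert space with a general, possibly non-convex, robust loss. The outputs are bounded, the input distribution is arbitrary, and the global minimizer is projected onto the output range. Under the usual conditions on covering numbers and regularization error, we prove an error bound in which the growth of the loss at infinity determines the cost of confidence. For conditionally symmetric noise, the correntropy loss with a fixed, sufficiently large scale is minimax optimal at all high confidence levels. In the worst case over kernels, and for polynomially small failure probabilities or smaller, the bound is then sharp for each loss up to a logarithmic factor. For Sobolev kernels and symmetric noise we also find the exact high-confidence learning exponent of each loss of power growth. In an explicit range of smoothness, least squares and all convex losses in our class miss the minimax rate by a power of the sample size, however they are tuned. Thus correntropy can beat least squares on data without outliers.

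## 1. Introduction

Regression asks for the conditional mean of an output $y$ given an input $x$. Let $\mathcal X$ be a compact metric space and let $\rho$ be a probability distribution on $\mathcal X\times[-1,1]$. Any other bound on the outputs reduces to this one by scaling. Write $\rho_X$ for the marginal distribution, $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$, and $f_\rho(x)=\mathbb E(y\mid x)$ for the regression function. We call $\rho$ *symmetric* if the conditional law of $y-f_\rho(x)$ is symmetric for almost every $x$.

Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and put $C_K=\sup_x\sqrt{K(x,x)}$. Given a loss $\psi$ and an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, consider any global minimizer

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\psi(y_i-f(x_i))+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

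Least squares is the case $\psi(t)=t^2$. The maximum correntropy criterion for regression (MCCR), analysed in [6], is the case $\psi(t)=\sigma^2(1-e^{-t^2/\sigma^2})$. Let $\pi_l$ be the projection of $\mathbb R$ onto $[-l,l]$, and put $\pi=\pi_1$. Our predictor is $\pi f_{\mathbf z,\lambda}$. Projection cannot increase the error, so our lower bounds also hold without it.

We use the two standard conditions of learning theory [5].

**Definition 1.** The *capacity condition* with exponent $0<q<2$ says that the uniform covering numbers of the unit ball $B_1$ of $\mathcal H_K$ satisfy
$$\log\mathcal N(B_1,\eta)\le C_q\eta^{-q},\qquad \eta>0.\tag{1.2}$$
The *approximation condition* with exponent $0<\beta<1$ says that
$$D(\lambda):=\inf_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\}\le C_\beta\lambda^\beta,\qquad\lambda>0.\tag{1.3}$$

We denote the minimizer in (1.3) by $f_\lambda$, write the confidence as $1-e^{-\tau}$ with $\tau\ge1$, and set
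$$\theta_0=\frac{2\beta}{2\beta+q},\qquad \kappa=\frac{2\beta}{1-\beta}.$$

Li and Dai [11] showed that regularized MCCR reaches the rate obtained for least squares in [18].

**Theorem A** ([11]). *Assume (1.2) and (1.3), and let $\varepsilon>0$. With $\lambda$ and $\sigma$ suitable powers of $m$, regularized MCCR satisfies $\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\tau^{C}m^{\varepsilon-\beta/(1+q)}$ with confidence $1-e^{-\tau}$.*

For projected least squares, the oracle inequality of Steinwart, Hush and Scovel gives more.

**Theorem B** ([14]). *Assume (1.2) and (1.3), and let $\psi(t)=t^2$. For a suitable $\lambda$, we have $\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\tau m^{-\min\{\beta,\theta_0\}}$ with confidence $1-e^{-\tau}$. The exponent becomes $\theta_0$ if also $\|f\|_\infty\le C\|f\|_K^{q/2}\|f\|_\rho^{1-q/2}$ on $\mathcal H_K$.*

Later optimality results for small $\beta$ likewise use embedding conditions that restrict $\rho_X$ [8, 19]. For non-convex losses, optimal or nearly optimal rates have been proved under particular heavy-tailed noise models [7, 17].

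Li and Dai closed their paper by asking for a method that gives learning rates for any robust loss, such as those of Huber, Cauchy and Tukey. Their setting raises a second question. Bounded outputs leave no gross outliers to reject, so can a robust loss do more than match least squares? We answer both questions for the following class.

**Definition 2.** A loss $\psi$ is *admissible* if it is continuous, even and nondecreasing on $[0,\infty)$, satisfies $0\le\psi(t)\le t^2$, and is $C^2$ on $[-3,3]$ with $1\le\psi''\le2$ there. Its *bias* and *confidence function* are
$$b_\psi=\big\|\mathbb E\big(\psi'(y-f_\rho(x))\mid x\big)\big\|_\rho,\qquad \Phi_\psi(\eta)=\inf_{R\ge1}\{R^{-\kappa}+\eta\,\psi(R)\}.$$

Direct differentiation shows that the following losses are admissible when $\sigma\ge12$. The last column is for fixed $\sigma$ and $0<\eta\le1$.

| Loss | $\psi(t)$ for $t\ge0$ | Order of $\Phi_\psi(\eta)$ |
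|---|---|---|
| Least squares | $t^2$ | $\eta^\beta$ |
| Huber | $t^2-(t-\sigma)_+^2$ | $\eta^{2\beta/(1+\beta)}$ |
| Truncated square | $\min\{t^2,\sigma^2\}$ | $\eta$ |
| Cauchy | $\sigma^2\log(1+t^2/\sigma^2)$ | $\eta\log(e/\eta)$ |
| Tukey | $\frac{\sigma^2}{3}\big(1-(1-t^2/\sigma^2)_+^3\big)$ | $\eta$ |
| Correntropy | $\sigma^2(1-e^{-t^2/\sigma^2})$ | $\eta$ |

The bias vanishes when $\rho$ is symmetric. For the first three losses it vanishes for every $\rho$. The last three satisfy $|\psi'(t)-2t|\le4|t|^3/\sigma^2$, so their bias is at most $32\sigma^{-2}$.

Our first theorem covers the whole class.

**Theorem 1.** *Assume (1.2) and (1.3), and take $\lambda=m^{-2/(2\beta+q)}$. For every admissible loss and every $\tau\ge1$, with confidence $1-e^{-\tau}$,*
$$\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\big(m^{-\theta_0}+\Phi_\psi(\tau/m)+b_\psi^2\big),$$
*where $C$ depends only on $q,\beta,C_q,C_\beta,C_K$.*

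For symmetric $\rho$, MCCR with $\sigma=12$ therefore has error $O(m^{-\theta_0}+\tau/m)$. For arbitrary $\rho$ and $\tau\le m$, the choice $\sigma=12(m/\tau)^{1/6}$ gives
$$\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\big(m^{-\theta_0}+(\tau/m)^{2/3}\big).\tag{1.4}$$

**Definition 3.** A *Sobolev kernel* of order $s>d/2$ is a kernel on $[0,1]^d$ for which $\mathcal H_K=H^s([0,1]^d)$ with equivalent norms. We put $\alpha=s-d/2$.

Matérn kernels are examples. Sobolev kernels satisfy (1.2) with $q=d/s$ [2], and we always use this value for them. The next theorem shows that no algorithm improves on the MCCR bound for symmetric noise.

**Theorem 2.** *Let $K$ be a Sobolev kernel. There is $c>0$ such that, for every estimator $\hat f$ and all $3\le\tau\le m$, some symmetric $\rho$ satisfying (1.3) has*
$$\mathrm{Prob}\big\{\|\hat f-f_\rho\|_\rho^2\ge c(m^{-\theta_0}+\tau/m)\big\}>e^{-\tau}.$$

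The main new results are the following two theorems. The first shows that the confidence function cannot be avoided by any admissible loss.

**Theorem 3.** *Given $q$, $\beta$ and $C_\beta$, there are a kernel satisfying (1.2) and constants $A,c>0$ with the following property. For every admissible loss, every $m\ge3$ and every $A\log m\le\tau\le m$, there is a symmetric $\rho$ satisfying (1.3) such that, with probability greater than $e^{-\tau}$,*
$$\inf_{\lambda>0}\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge c\,\Phi_\psi\Big(\frac{\tau}{m\log m}\Big)\ge\frac{c\,\Phi_\psi(\tau/m)}{\log m}.$$

The kernel of Theorem 3 is constructed for the purpose. For Sobolev kernels a different exponent appears. Given $0<\gamma\le2$, let $\theta_\gamma\in(0,1)$ be the unique solution of
$$\frac\theta\beta+2(\alpha-1)_+\Big(\frac\theta\kappa-\frac{1-\theta}\gamma\Big)_+=\frac{2(1-\theta)}q.\tag{1.5}$$
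Then $\theta_\gamma=\theta_0$, unless
$$s>1+\frac d2\qquad\text{and}\qquad\gamma(1-\beta)>\frac ds.\tag{1.6}$$
Under (1.6),
$$\theta_\gamma=\frac{\frac1q+\frac{\alpha-1}\gamma}{\frac1q+\frac1{2\beta}+(\alpha-1)\big(\frac1\gamma+\frac1\kappa\big)}<\theta_0 .$$

**Theorem 4.** *Let $K$ be a Sobolev kernel, let $0<\gamma\le2$, and let $c_0>0$.*

*(i) Let $\psi$ be admissible with $\psi(t)\le c_0t^\gamma$ for $t\ge1$. Let $0<\theta<\theta_\gamma$ and $\lambda=m^{-2(1-\theta)/q}$. There is $C$ such that, for every $\rho$ satisfying (1.3) and $b_\psi=0$, and all $m,\tau\ge1$, with confidence $1-e^{-\tau}$,*
$$\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\tau^{2s+4}m^{-\theta}.$$

*(ii) Let $\theta>\theta_\gamma$. There are a single symmetric $\rho$ satisfying (1.3) and a constant $A$ such that, for infinitely many $m$, with probability at least $m^{-A}$,*
$$\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge m^{-\theta}$$
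*simultaneously for all $\lambda>0$ and all admissible losses with $\psi(t)\ge c_0t^\gamma$ for $t\ge1$.*

**Remark 1.** Consider bounds of the customary form $C\tau^Cm^{-\theta}$, as in Theorems A and B. For symmetric noise and a loss growing like $t^\gamma$, Theorem 4 says that the supremum of the possible exponents is exactly $\theta_\gamma$. This remains true if the constants may depend on $\rho$ and an oracle chooses $\lambda$.

Every convex admissible loss satisfies $\psi(t)\ge t/2$ for $t\ge1$. Hence all of them are polynomially suboptimal when (1.6) holds with $\gamma=1$. For least squares, $\theta_2\to\min\{\beta,\theta_0\}$ as $d\to\infty$ with $q$ fixed. So the first exponent in Theorem B cannot be improved without further assumptions.

**Remark 2.** For $d=1$, $s=2$ and $\beta<3/4$, least squares has exponent $9\beta/(8\beta+3)$, while the minimax exponent is $4\beta/(4\beta+1)$. For $d=10$, $s=20$ and $\beta=1/2$, the two exponents are $9/17$ and $2/3$. In the latter example MCCR attains $2/3$ even without symmetry, by (1.4).

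The reason for the gap is that good approximations of a bounded function may be very large on a set of small probability. A sample point in that set has a huge residual although its output is correct. A bounded loss can ignore such a point, whereas a fast-growing loss must bend the function to fit it.

**Remark 3.** The proof of Theorem 1 follows the localization method for projected estimators in [13, Section 7.4], and Theorem 2 uses classical testing arguments [15]. The separation of mean and deviation behaviour by rare large values goes back to Catoni [4].

The closest lower bound we know is that of Mourtada, Vaškevičius and Zhivotovskiy [12]. They show that truncated linear least squares has poor deviations for the excess risk over the best linear function. That quantity can be negative, and their result does not give rates for the distance to $f_\rho$ under (1.3).

Section 2 proves Theorem 1, and Section 3 proves Theorems 2 and 3. Section 4 is devoted to Theorem 4. Section 5 concludes.

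## 2. Error bounds for a general loss

The letters $c,C$ denote positive constants that may change from line to line, and $\mathbb E_{\mathbf z}$ denotes the sample mean. If $0\le\xi\le B$, then $\mathbb Ee^{\xi/B}\le\exp(2\mathbb E\xi/B)$. Markov's inequality therefore gives, with confidence $1-e^{-\tau}/3$,
$$\mathbb E_{\mathbf z}\xi\le2\mathbb E\xi+3B\tau/m.\tag{2.1}$$

### 2.1. Excess risk and sample error

Put $h_g(x,y)=\psi(y-g(x))-\psi(y-f_\rho(x))$.

**Lemma 1.** *If $|g|\le2$, then $|h_g|\le\min\{9,6|g-f_\rho|\}$ and*
$$\tfrac14\|g-f_\rho\|_\rho^2-b_\psi^2\le\mathbb Eh_g\le2\|g-f_\rho\|_\rho^2+b_\psi^2.$$

*Proof.* Both arguments of $\psi$ lie in $[-3,3]$, where $0\le\psi\le9$ and $|\psi'|\le6$. With $\Delta=g-f_\rho$, Taylor's formula gives
$$\Delta^2/2\le h_g+\psi'(y-f_\rho)\Delta\le\Delta^2.$$
Finally, $|\mathbb E\,\psi'(y-f_\rho)\Delta|\le b_\psi\|\Delta\|_\rho\le\frac14\|\Delta\|_\rho^2+b_\psi^2$. ∎

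For $l=1,2$ define $Q_l(f)=\|\pi_lf-f_\rho\|_\rho^2+\lambda\|f\|_K^2$, and put $v=\lambda^{-q/2}/m$.

**Lemma 2.** *Assume (1.2) and $0<\lambda\le1$. With confidence $1-e^{-\tau}/3$, for all $f\in\mathcal H_K$ and $l=1,2$,*
$$|(\mathbb E-\mathbb E_{\mathbf z})h_{\pi_lf}|\le\tfrac18Q_l(f)+C(v+\tau/m).$$

*Proof.* Fix $l$. Let $\mathcal F_r=\{h_{\pi_lf}:Q_l(f)\le r\}$ and $Z_r=\sup_{h\in\mathcal F_r}|(\mathbb E-\mathbb E_{\mathbf z})h|$. Members of $\mathcal F_r$ are bounded by $9$ and have second moment at most $36r$. The map $f\mapsto h_{\pi_lf}$ is $6$-Lipschitz in the uniform norm. By (1.2), the bracketing entropy integral of $\mathcal F_r$ satisfies
$$J\le\int_0^{7\sqrt r}\sqrt{1+C(\sqrt{r/\lambda}/\eta)^q}\,d\eta\le C\sqrt r\,\lambda^{-q/4}.$$
The maximal inequality [16, Lemma 3.4.2] gives
$$\mathbb EZ_r\le C\Big(\frac J{\sqrt m}+\frac{J^2}{rm}\Big)\le C(\sqrt{rv}+v).$$
By Talagrand's inequality [3], $Z_r\le2\mathbb EZ_r+C(\sqrt{rt/m}+t/m)$ with confidence $1-e^{-t}$.

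For $j\ge0$, apply this with $r_j=2^jA(v+\tau/m)$ and $t_j=\tau+j+3\le2^{j+2}\tau$. If the constant $A$ is large, then $Z_{r_j}\le r_j/16$ for all $j$ and both $l$, outside an event of probability $2\sum_je^{-t_j}\le e^{-\tau}/3$. For a given $f$, take the least $j$ with $Q_l(f)\le r_j$. Then $r_j\le2Q_l(f)+r_0$, which proves the claim. ∎

### 2.2. Error decomposition

Define the *overshoot* of $f$ by
$$O_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\psi(1+|f(x_i)|)\,\mathbf 1_{\{|f(x_i)|>2\}}.$$
Since $1+u\le3(u-1)$ for $u\ge2$, we have
$$\psi(1+|f|)\mathbf 1_{\{|f|>2\}}\le9(f-f_\rho)^2.\tag{2.2}$$

**Proposition 1.** *On the event of Lemma 2, every $f\in\mathcal H_K$, even one depending on the sample, satisfies*
$$\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\big(Q_2(f)+O_{\mathbf z}(f)+v+\tau/m+b_\psi^2\big).$$

*Proof.* Write $\hat f=f_{\mathbf z,\lambda}$ and $r=C(v+\tau/m)+b_\psi^2$. Projection onto $[-1,1]$ does not increase the loss. Hence (1.1) gives
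$$\mathbb E_{\mathbf z}h_{\pi\hat f}+\lambda\|\hat f\|_K^2\le\mathbb E_{\mathbf z}h_f+\lambda\|f\|_K^2\le\mathbb E_{\mathbf z}h_{\pi_2f}+\lambda\|f\|_K^2+O_{\mathbf z}(f).$$
By Lemmas 1 and 2, the left side is at least $Q_1(\hat f)/8-r$, and the right side is at most $3Q_2(f)+O_{\mathbf z}(f)+r$. ∎

**Proof of Theorem 1.** Here $v=\lambda^\beta=m^{-\theta_0}$. Given $R\ge1$, put
$$\mu=\max\big\{\lambda,\ (4C_K^2C_\beta/R^2)^{1/(1-\beta)}\big\}.$$
By (1.3), $Q_2(f_\mu)\le C_\beta\mu^\beta$ and $\|f_\mu\|_\infty^2\le C_K^2C_\beta\mu^{\beta-1}\le R^2/4$. Each summand of $O_{\mathbf z}(f_\mu)$ is therefore at most $\psi(R)$. By (2.1) and (2.2), with confidence $1-e^{-\tau}/3$,
$$O_{\mathbf z}(f_\mu)\le18C_\beta\mu^\beta+3\psi(R)\tau/m.$$
Now $\mu^\beta\le m^{-\theta_0}+CR^{-\kappa}$ and $\psi(R)\ge1/2$. Choose $R$ that attains the infimum in $\Phi_\psi(\tau/m)$ within a factor $2$, and apply Proposition 1. ∎

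## 3. Lower bounds at a given confidence

We use two standard facts about Sobolev spaces [1]. First, $\mathcal H_K$ embeds in the Hölder space $C^a$ for every non-integer $0<a<\alpha$. In particular, it embeds in the Lipschitz functions when $\alpha>1$.

Second, fix a smooth function $\chi$ supported in the open unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. Call $\chi_{x,r}=\chi((\cdot-x)/r)$ a *bump*. For $r\le1$ and bumps with disjoint supports,
$$\Big\|\sum_xa_x\chi_{x,r}\Big\|_K^2\le Cr^{-2\alpha}\sum_xa_x^2.\tag{3.1}$$
This follows from scaling for integer orders and from the interpolation inequality for the others. For $N$ grid points in a fixed cube we can take $r\asymp N^{-1/d}$, and then $r^{-2\alpha}\asymp N^{2/q-1}$.

We also use repeatedly that $\min\{u,u'\}\le u^{1-\beta}(u')^\beta$.

**Proof of Theorem 2.** It suffices to treat the two terms separately.

Let $\rho_X$ be uniform on $N=\lceil m^{1-\theta_0}\rceil$ grid points. Let $f_\rho=\varepsilon\sum_x\omega_x\chi_{x,r}$, where $\omega_x=\pm1$ and $\varepsilon=c_1m^{-\theta_0/2}\le1/2$. Add independent noise with density $2\cos^2(\pi u)$ on $[-1/2,1/2]$. By (3.1),
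$$D(\lambda)\le\min\{\varepsilon^2,C\lambda\varepsilon^2N^{2/q}\}\le Cc_1^2\lambda^\beta,$$
so (1.3) holds for small $c_1$.

The square root of the noise density is Lipschitz. Hence changing one sign changes the law of the sample by at most $Cm\varepsilon^2/N\le Cc_1^2$ in squared Hellinger distance. For small $c_1$, Assouad's lemma [15] gives a sign vector for which $\hat f$ has the wrong sign on an expected fraction at least $1/4$ of the points. With probability at least $1/8>e^{-3}$, this fraction is at least $1/8$. The error is then at least $\varepsilon^2/8$.

For the second term, give one fixed point mass $\tau/(4m)$ and deterministic output $c_1$ or $-c_1$. Give another fixed point the remaining mass and output $0$. Both distributions satisfy (1.3) for small $c_1$. With probability at least $e^{-\tau/2}$ the first point is not sampled. So for one of the two signs, the error is at least $c_1^2\tau/(4m)$ with probability at least $e^{-\tau/2}/2>e^{-\tau}$. ∎

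**Proof of Theorem 3.** Let $\mathcal X$ be the disjoint union of $[0,1]^2$ and $[0,1]$. Let $K$ be the linear kernel on the square, a Sobolev kernel of order $1/q$ on the interval, and zero between the two. Then (1.2) holds, and (1.1) splits into separate problems on the two pieces.

We verify (1.3) with constant $32$. Multiplying $K$ by a constant then gives the prescribed $C_\beta$ and only reparametrizes $\lambda$.

*The distribution.* Let $k=\lfloor\tau/(A\log m)\rfloor$ with $A\ge2$, so that $1\le k\le m/2$. By continuity there is $R\ge1$ with
$$w:=R^{-\kappa}=\frac km\psi(R)\in\Big[\frac1{2m},1\Big].$$
Then $\Phi_\psi(\tau/(m\log m))\le(1+2A)w$. Put $h=m^{-A_1}$ and $\nu=m^{-A_2}$, with large constants $A_1,A_2$ chosen in this order. Define $\rho$ as follows.

- The point $(1/(4R),0)$ has mass $w/48$ and output $1$.
- The point $(1,h)$ has mass $\nu$ and output $0$.
- Each of $N=\lceil mw\rceil$ grid points of the interval has mass $1/(4m)$ and a fair random sign as output.
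- The point $(0,0)$ has the remaining mass and output $0$.

Test (1.3) with the linear functions having coefficients $(0,0)$, $(4R,0)$ and $(4R,-4R/h)$, extended by zero to the interval. This gives
$$D(\lambda)\le\min\{w,\ 16R^2(\nu+\lambda),\ 32\lambda R^2/h^2\}.$$
For $\lambda\ge\nu$, the first two terms give $D(\lambda)\le32\lambda^\beta$, because $w^{1-\beta}R^{2\beta}=1$. For $\lambda<\nu$, the third term gives the same bound once $\nu^{1-\beta}\le h^2/R^2$. This holds for large $A_2$, since $R\le(2m)^{1/\kappa}$.

*The event.* Require the first $k$ inputs to equal $(1,h)$. Among the other $m-k$ inputs, each grid point occurs exactly once with probability at least $\frac18\cdot\frac34\ge\frac1{12}$. Hence at least $N/24$ grid points occur exactly once, with probability at least $1/24$.

By Markov's inequality, $(1/(4R),0)$ occurs $mw$ times or more with probability at most $1/48$. Exclude this case. The resulting event has probability at least $\nu^k/48$, which exceeds $e^{-\tau}$ when $A=A_2+4$. We work on this event.

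*Large $\lambda$.* Let $\lambda\ge h^2$, and let $(u_1,u_2)$ be the coefficients of $f_{\mathbf z,\lambda}$ on the square. The zero function has objective less than $w$ there.

Suppose $u_1\ge2R$. If $u_1+hu_2\ge R$, the loss is at least $k\psi(R)/m=w$. Otherwise $|u_2|\ge R/h$, and the penalty is at least $1\ge w$. Both cases contradict minimality. Hence the value at $(1/(4R),0)$ is below $1/2$, and the error is at least $w/192$.

*Small $\lambda$.* Let $\lambda<h^2$. The empirical loss at each grid point has a minimizer in $[-1,1]$. By (3.1), these values can be interpolated with penalty at most $Ch^2m^{2/q}$, which is at most $1/(16m)$ for large $A_1$.

So every grid point observed exactly once has $\psi(y-f_{\mathbf z,\lambda}(x))\le1/16$. Since $\psi(1/2)\ge1/8$, this forces $|\pi f_{\mathbf z,\lambda}(x)|\ge1/2$, while $f_\rho(x)=0$. The error is at least $N/(384m)\ge w/384$.

This proves the first inequality of the theorem. The second follows from $\Phi_\psi(t\eta)\ge t\Phi_\psi(\eta)$ for $0<t\le1$. ∎

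## 4. The exact exponent for Sobolev kernels

In this section $a=1$ if $\alpha>1$. If $\alpha\le1$, then $a$ is a number in $(0,\alpha)$, taken as close to $\alpha$ as needed. In both cases
$$|f(x)-f(x')|\le C\|f\|_K|x-x'|^a.\tag{4.1}$$

### 4.1. Improving the error bound by local cut-offs

Proposition 1 allows the comparison function to depend on the sample. We use this freedom to remove its large values at the sample points only.

**Lemma 3.** *Let $\|f\|_K\le R$ and $T\ge4$, and suppose $|f(x_i)|>T$ for $i=1,\dots,k$. There is $g\in\mathcal H_K$ such that $|g|\le|f|$, $g(x_i)=0$ for all $i$, $g=f$ on $\{|f|\le2\}$, and*
$$\|g\|_K\le C(k+1)^{s+2}R\max\{1,R/T\}^{\alpha/a-1}.$$

*Proof.* Extend $f$ to $\mathbb R^d$ with $H^s$ norm at most $CR$. Put $T_i=|f(x_i)|\le CR$ and $r_i=c(T_i/R)^{1/a}$. For small $c$ we have $r_i\le1$, and the Hölder bound gives $T_i/2\le|f|\le2T_i$ on the ball $B(x_i,2r_i)$. Order the points so that $r_1\ge\dots\ge r_k$, and set
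$$g=f\prod_{i=1}^k(1-\chi_{x_i,r_i}).$$
The three pointwise properties follow at once.

For the norm, write $f-g=\sum_i\zeta_if$, where $\zeta_i=\chi_{x_i,r_i}\prod_{l<i}(1-\chi_{x_l,r_l})$. By the ordering and Leibniz's rule, $u\mapsto\zeta_i(x_i+r_iu)$ has $C^{\lceil s\rceil}$ norm at most $Ck^{\lceil s\rceil}$. It is supported in the unit ball.

Let $F(u)=f(x_i+r_iu)$. On $B(0,2)$, the $H^s$ norm is equivalent to the sum of the $L^2$ norm and the seminorm of order $s$. Thus $\|F\|_{H^s(B(0,2))}\le C(T_i+r_i^\alpha R)$. Multiplying by the cut-off and scaling back gives
$$\|\zeta_if\|_K\le Ck^{\lceil s\rceil}(r_i^{-\alpha}T_i+R)\le Ck^{\lceil s\rceil}R\big((R/T)^{\alpha/a-1}+1\big).$$
Summing over $i$ finishes the proof. ∎

**Proof of Theorem 4(i).** Put $w=m^{-\theta}$, $R=w^{-1/\kappa}$ and $T=4(mw)^{1/\gamma}$. The choice of $\lambda$ gives $v=w$. Let $f=f_\mu$ with $\mu=w^{1/\beta}$. Then $\|f-f_\rho\|_\rho^2\le Cw$ and $\|f\|_K\le CR$.

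Since $\gamma\le2$, we have $\rho_X\{|f|>T\}\le Cw/(T-1)^2\le C/m$. Also $\psi(1+T)\le Cmw$. Apply (2.1) twice, using (2.2). With confidence $1-2e^{-\tau}/3$, at most $C\tau$ sample points have $|f(x_i)|>T$, and
$$\mathbb E_{\mathbf z}\,\psi(1+|f|)\mathbf 1_{\{2<|f|\le T\}}\le C\tau w.$$

Apply Lemma 3 to those sample points. The resulting $g$ has $O_{\mathbf z}(g)\le C\tau w$. It differs from $f$ only on $\{|f|>2\}$, a set of measure at most $Cw$. Hence $\|\pi_2g-f_\rho\|_\rho^2\le Cw$. Finally, $R^2=wm^{\theta/\beta}$, so $\lambda\|g\|_K^2\le C\tau^{2s+4}w\,m^{E}$ with
$$E=\frac\theta\beta+2\Big(\frac\alpha a-1\Big)\Big(\frac\theta\kappa-\frac{1-\theta}\gamma\Big)_+-\frac{2(1-\theta)}q.$$
Since $\theta<\theta_\gamma$, we have $E\le0$ for a suitable choice of $a$. Proposition 1, applied to $g$, gives the result. ∎

### 4.2. A distribution attaining the exponent

We place infinitely many hard problems in disjoint cubes, each designed for one sample size. This is the usual way to obtain a lower bound for a single distribution [9, Chapter 3].

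**Proof of Theorem 4(ii).** It suffices to prove the lower bound $m^{-\theta}/(4\log m)$ for every $\theta>\theta_\gamma$ close to $\theta_\gamma$. By (1.5) and $\beta<1$, we may assume
$$\theta<2(1-\theta)/q.\tag{4.2}$$

*Step 1: construction.* Choose pairwise disjoint closed cubes $U_j,U_j'\subset(0,1)^d$, $j\ge1$. We choose $1=m_0<m_1<\cdots$ inductively. At stage $j$ put $p=2^{-j-2}/m_{j-1}$, and let $m=m_j$ be sufficiently large. Constants $c,C$ may now depend on $j$ and on the earlier stages, but not on $m$, $\lambda$ or the particular loss. Set
$$w=m^{-\theta},\quad w'=\frac w{\log m},\quad R=w^{-1/\kappa},\quad T=(mw)^{1/\gamma},\quad h=R^{-1/\min\{\alpha,1\}},\quad t=\frac{T\log m}R.$$
Let $x_0$ be the centre of $U_j$ and $e_1$ the first coordinate vector. Stage $j$ consists of the following atoms.

- A *steep pair* $x_\pm=x_0\pm he_1$, each of mass $w'$, with outputs $\pm1$ respectively.
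- *Guard points* $x_0+lte_1$, $1\le l\le n$, each of mass $\nu=m^{-A_0}$, with output $0$. We take $n=\lceil\alpha\rceil$ if $\alpha>1$ and $\theta/\kappa>(1-\theta)/\gamma$. In that case $t\to0$ and $t/h\to\infty$. Otherwise we take $n=0$.
- $N=\lceil mw\rceil$ *noisy points* on a grid in the middle half of $U_j'$, each of mass $p/N$, with a fair random sign as output.

The constant $A_0>0$ is chosen independently of $j$ so that $\nu^{1-\beta}h^{-2\alpha}\to0$. For large $m$ the stage has mass at most $2p$. Hence all stages together have mass at most $1/2$, and those after stage $j$ have mass at most $1/(4m_j)$. Put the remaining mass at the origin, with output $0$. The resulting $\rho$ is symmetric.

*Step 2: the approximation condition.* Let $u_j=\chi_{x_+,h}-\chi_{x_-,h}$. Then $f_\rho=\sum_ju_j$ in $L^2(\rho_X)$, and $\|u_j\|_K\le Ch^{-\alpha}$.

If $\alpha\le1$, put $\tilde u_j=u_j$. If $\alpha>1$, let $\tilde u_j$ be the function $R\,(x-x_0)\cdot e_1$ times a fixed smooth cut-off that is supported in $U_j$ and equals $1$ near $x_0$. In both cases $\|\tilde u_j\|_K\le CR$, and $\tilde u_j=u_j$ at every atom other than the guard points of stage $j$.

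Let $D_j$ be the regularization error of $u_j$. Testing with $0$, $\tilde u_j$ and $u_j$ gives
$$D_j(\lambda)\le\min\{2w',\ CR^2(\nu+\lambda),\ C\lambda h^{-2\alpha}\}.$$
For $\lambda\ge\nu$ this is at most $C(\log m)^{\beta-1}\lambda^\beta$. For $\lambda<\nu$ it is at most $C\nu^{1-\beta}h^{-2\alpha}\lambda^\beta$. Taking $m_j$ large, we obtain $D_j(\lambda)\le4^{-j}C_\beta\lambda^\beta$ for all $\lambda$. The triangle inequality gives $\sqrt{D(\lambda)}\le\sum_j\sqrt{D_j(\lambda)}$, and (1.3) follows.

*Step 3: the event.* For a noisy point $x$, let $n_x$ be the number of times it is sampled and $\bar y_x$ its mean output. Let $V$ be the sum of $n_x\bar y_x^2$ over the noisy points of stage $j$. Let $V'$ be the same sum over earlier stages.

Require the first $n$ inputs to be the guard points of stage $j$. Given this, the following hold with probability tending to one:

- the steep pair is sampled at most $3mw'$ times;
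- $mp/(2N)\le n_x\le2mp/N$ for every noisy point of stage $j$;
- $N/2\le V\le2N$ and $V'\le mw'$.

The first two follow from Chernoff's bound, since $mw'$ and $m/N$ grow polynomially. For the third, given the inputs, the terms $n_x\bar y_x^2$ with $n_x>0$ are independent, with mean $1$ and variance at most $2$. The number of terms in $V'$ is bounded.

With probability at least $3/4$, no later stage is sampled. So all the requirements hold together with probability at least $\nu^n/2\ge m^{-A}$, where $A=nA_0+1$. This event does not depend on $\lambda$ or $\psi$, and we work on it from now on.

*Step 4: two competitors.* At a sampled noisy point, the average loss of the value $u$ is
$$L_x(u)=\tfrac{1+\bar y_x}2\psi(1-u)+\tfrac{1-\bar y_x}2\psi(1+u).$$
We have $L_x(u)\ge L_x(\pi u)$ and $1\le L_x''\le2$ on $[-2,2]$. Also $L_x'(0)=-\bar y_x\psi'(1)$, with $1\le\psi'(1)\le2$. Hence $L_x$ has a global minimizer $t_x\in[-1,1]$, and
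$$\tfrac12|\bar y_x|\le|t_x|\le2|\bar y_x|,\qquad L_x(0)-L_x(t_x)\le4\bar y_x^2,\qquad L_x(u)-L_x(t_x)\ge\tfrac12(\pi u-t_x)^2.\tag{4.3}$$

Let $S(f)$ be the empirical risk of $f$ minus the minimum of the empirical risk over all functions. It is a sum of nonnegative terms, one for each sampled atom. The function $\hat f=f_{\mathbf z,\lambda}$ minimizes $S(f)+\lambda\|f\|_K^2$.

Put $g=\sum_{i<j}u_i$ and $\varphi=\sum_xt_x\chi_{x,r}$. Here and below, sums over $x$ run over the noisy points of stage $j$. The bumps are disjoint and supported in $U_j'$, with $r\asymp N^{-1/d}$. From (4.3), Step 3 and (3.1),
$$S(g)\le3w'+\frac{4(V+V')}m\le Cw,\qquad S(g+\varphi)\le3w'+\frac{4V'}m\le7w',$$
$$\|g\|_K\le C,\qquad\|\varphi\|_K^2\le CN^{2/q-1}\cdot\frac{NV}m\le CN^{2/q}w.$$
Set $\lambda_0=N^{-2/q}/\log m$. By (4.2), $\lambda_0=o(w)$.

*Step 5: small $\lambda$ fits the noise.* If $\lambda\le\lambda_0$, comparison with $g+\varphi$ gives $S(\hat f)=o(w)$. By (4.3),
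$$\sum_x\frac{n_x}m(\pi\hat f(x)-t_x)^2=o(w),\qquad\sum_x\frac{n_x}mt_x^2\ge\frac V{4m}\ge\frac w8.$$
At these points $f_\rho=0$ and $n_x/m\le2\rho_X\{x\}$. Hence $\|\pi\hat f-f_\rho\|_\rho^2\ge w/18\ge w'/4$ for large $m$.

*Step 6: large $\lambda$ misses the steep pair.* Let $\lambda>\lambda_0$, and suppose that the error is below $w'/4$. Then $\hat f(x_+)-\hat f(x_-)\ge1$, so (4.1) gives
$$\|\hat f\|_K\ge ch^{-a}.\tag{4.4}$$
In particular, $\|\hat f\|_K\ge\|g\|_K$ for large $m$. Comparison with $g$ now yields
$$S(\hat f)\le Cw,\qquad\|\hat f\|_K^2\le Cw/\lambda_0\le Cm^{2(1-\theta)/q-\theta}\log m.\tag{4.5}$$

When guard points are present, we can strengthen (4.4). At each of them $\psi(\hat f)\le mS(\hat f)$, so $|\hat f|\le CT$ there. Fix a non-integer $\alpha'\in(1,\alpha)$ and let $F(u)=\hat f(x_0+ute_1)$ on $[-1,n]$.

The function $F$ differs from its Taylor polynomial of degree $\lfloor\alpha'\rfloor<n$ by at most $C\|\hat f\|_Kt^{\alpha'}$ in the $C^1$ norm. That polynomial is determined by its values at $1,\dots,n$. Therefore
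$$\sup|F'|\le C\big(T+\|\hat f\|_Kt^{\alpha'}\big).$$
On the other hand, the mean value theorem on the steep pair gives $\sup|F'|\ge tR/2=(T\log m)/2$. For large $m$ it follows that
$$\|\hat f\|_K\ge cR\,t^{1-\alpha'}.\tag{4.6}$$

Fix $\varepsilon>0$. Use (4.6) with $\alpha'$ close to $\alpha$ when $n>0$, and (4.4) when $n=0$. Since $2/\kappa=1/\beta-1$, we obtain for large $m$
$$\frac{\log\|\hat f\|_K^2}{\log m}\ge\frac\theta\beta-\theta+2(\alpha-1)_+\Big(\frac\theta\kappa-\frac{1-\theta}\gamma\Big)_+-\varepsilon.$$
Because $\theta>\theta_\gamma$, the left side of (1.5) exceeds its right side. So for small $\varepsilon$ this contradicts (4.5).

The error is therefore at least $w'/4$ for every $\lambda>0$ and every loss under consideration. ∎

## 5. Conclusion and future work

We have obtained learning rates for the projected scheme (1.1) with any admissible loss, together with lower bounds for each loss. The behaviour of the loss near zero controls the bias, and its growth at infinity controls the cost of confidence. With symmetric noise, correntropy at a fixed scale attains the minimax bound $m^{-\theta_0}+\tau/m$ without an embedding condition. For Sobolev kernels, a loss growing like $t^\gamma$ misses the minimax exponent at high confidence exactly under (1.6).

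The separation has two limits. It concerns high confidence: at a fixed confidence level, Proposition 1, (2.2) and Markov's inequality give the rate $m^{-\theta_0}$ for projected least squares as well. It also concerns the scheme (1.1). Splitting the sample and combining the estimates as in [10] restores the exponent $\theta_0$ for least squares, although with the weaker bound $(\tau/m)^{\theta_0}$.

Our upper bounds are for global minimizers, and we have not treated their computation. We also leave open the logarithmic factor in Theorem 3, and the exact rate for Sobolev kernels when $\tau$ grows like a power of $m$.
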